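# The Price of Linearity in Top-1 Recommendation from Topics

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear recommenders, which score each item by a weighted sum over the user's history, are often as accurate as deep ones. We ask how much accuracy linearity can cost when the interactions follow a topic model. We consider known topics over $m$ items, histories of independent interactions, one recommended item, and relevances in $[0,1]$ that are linear in the user's topic proportions. We prove that if any recommender has regret at most $\varepsilon$ for all topic proportions, then a random item-item weight matrix with zero diagonal has regret $O(\sqrt\varepsilon\,\log^3(m/\varepsilon))$ on the same histories. The bound holds for every topic matrix. It needs no anchor items and depends on neither the number of topics nor a condition number. If the best attainable relevance can be estimated within $\varepsilon$, the bound improves to $O(\varepsilon\log(1/\varepsilon)\log(m/\varepsilon))$. We show that the square root in the first bound and the factor $\log m$ in the second are necessary, and that no such guarantee holds for unordered pairs of items.

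## 1 Introduction

A linear recommender keeps an item-item weight matrix $B$ and gives item $j$ the score $(x^\top B)_j$, where $x$ is the user's history. Linear autoencoders such as EASE [21] have this form, with the diagonal of $B$ fixed at zero. Such simple models repeatedly match or beat neural recommenders [6, 21].

Srisoparp and Ponnoprat [20] recently connected linear recommenders to topic models. They show that, under a latent-factor model with anchor items, the topics can be read from the weight matrix of a closed-form linear autoencoder. In their experiments, these autoencoders also recommend about as well as the best competing method. Their theory does not address this second finding, and there is reason to doubt that it holds in general. Inference in a topic model is nonlinear, while $B$ offers only one linear score per item. We therefore study the opposite direction: given arbitrary topics, is there a weight matrix that competes with every recommender, however complex?

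Earlier guarantees for linear methods estimate the user's topic proportions, at a cost that grows with a condition number of the topic matrix [1, 11]. One can also estimate each item's relevance by a near-optimal linear estimator [10]. However, good recommendation can be possible when neither the proportions nor any single relevance can be estimated. We compare linear recommenders directly with the best possible recommender.

This paper makes three contributions. They concern a single recommended item and the worst case over topic proportions.

- **A guarantee for every topic model.** If some recommender has regret $\varepsilon$, then a randomized linear recommender has regret $\sqrt\varepsilon$ up to logarithmic factors, with no additional interactions. If the best attainable relevance can be estimated within $\varepsilon$, the square root disappears (Theorem 3).
- **A construction of the weight matrix.** We obtain $B$ from the topics by a convex program and a rounding step, in which an item may borrow the score of another item (Algorithm 1).
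- **Lower bounds.** The square root is necessary even with 16 topics that all have anchor items (Theorem 4). The dependence on $m$ cannot be removed (Theorem 5), and the guarantee fails for unordered pairs of items (Proposition 1).

**Notations.** We write $\Delta_K$ for the probability simplex in $\mathbb R^K$, $e_k$ for its vertices, and $|g|$ for the $\ell_1$ norm of a vector $g$. We write $t_+=\max(t,0)$. A stochastic matrix has non-negative entries and unit row sums. The letter $C$ denotes absolute constants, whose values may differ between occurrences.

## 2 Setup

### 2.1 Topic models of user-item interactions

**Definition 1 (topic model).** A *topic model* on $m\ge2$ items consists of a matrix $\beta\in\mathbb R_+^{m\times K}$, whose columns sum to one and are called *topics*, and a *relevance matrix* $U\in[0,1]^{m\times K}$. A user is a vector $f\in\Delta_K$. A *history of length $d$* is the vector $x$ of item counts in $d$ independent draws from $\beta f$. We write
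$$u_i(f)=(Uf)_i,\qquad V(f)=\max_i u_i(f),\qquad r_i(f)=V(f)-u_i(f)$$
for the *relevance* of item $i$, the *value* of the user, and the *regret* of item $i$.

The main example is the *hit relevance* $U=\beta/\max_{i,k}\beta_{ik}$. Here $u_i(f)$ is proportional to the probability that the next interaction is with item $i$, as in [11, 12]. Other choices of $U$ describe ratings or popularity-normalized probabilities. We make no further assumption on $\beta$, $U$, or $K$.

### 2.2 Linear recommenders

A *recommender* is any randomized map from histories to items. It may depend on $\beta$, $U$, and $d$. If it outputs item $J$, its regret for user $f$ is $\mathbb E\,r_J(f)$.

**Definition 2 (linear recommender).** A *linear recommender* draws a matrix $B\in\mathbb R^{m\times m}$ with zero diagonal, independently of the history. It outputs the item $j$ that maximizes $(x^\top B)_j$, breaking ties by the smallest index.

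For histories of length $d$, define
$$R^\star(d)=\inf_{\text{all}}\ \sup_{f\in\Delta_K}\mathbb E\,r_J(f),\qquad R^{\rm lin}(d)=\inf_{\text{linear}}\ \sup_{f\in\Delta_K}\mathbb E\,r_J(f),$$
$$E^\star(d)=\inf_{\hat v}\ \sup_{f\in\Delta_K}\mathbb E\,|\hat v(x)-V(f)|,$$
where $\hat v$ ranges over all estimators. For instance, $E^\star(d)\le2\varepsilon$ if some recommender has regret at most $\varepsilon$ for all users and predicts the relevance of its own output with mean error at most $\varepsilon$.

These quantities can be small when no relevance is estimable. If $K=m$, all topics are equal, and $U_{ik}=\mathbf 1[i\ne k]$, then the history says nothing about any $u_i(f)$. Yet $R^\star(d)$ and $E^\star(d)$ are at most $1/m$.

### 2.3 Indistinguishable users

Let $A=d\beta$. For $f,f'\in\mathbb R_+^K$ and $\phi\in\mathbb R^m$, define
$$\psi_f(\phi)=\sum_j(Af)_j\,(e^{\phi_j}-1),\qquad \rho(f,f')^2=\sum_j\Big(\sqrt{(Af)_j}-\sqrt{(Af')_j}\Big)^2 .$$
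Our upper bounds use only two properties of the law $P_f$ of a history of length $d$:
$$\log\mathbb E\,e^{\langle\phi,x\rangle}\le\psi_f(\phi),\qquad \mathrm{TV}(P_f,P_{f'})\le\rho(f,f'). \tag{1}$$
The first follows from $\log t\le t-1$. The second holds because total variation is at most the Hellinger distance, whose square is subadditive over independent draws.

**Lemma 1.** Let $f,f'\in\Delta_K$.

(a) There is a chain $f=f^0,f^1,\dots,f^n=f'$ in $\Delta_K$ with $1\le n\le1+\pi\rho(f,f')$ and $\rho(f^{t-1},f^t)\le1/2$ for every $t$.

(b) If $\rho(f,f')\le1/2$, then $|V(f)-V(f')|\le4E^\star(d)$, and some item $i$ satisfies $r_i(f)+r_i(f')\le4R^\star(d)$.

Appendix A gives the proof.

### 2.4 From topics to a weight matrix

We bound $R^{\rm lin}(d)$ in two steps.

*Step 1: Finding linear scores.* We show that good recommendation forces $V$ to be nearly observable, up to a linear function of the user. Duality then gives $m$ linear scores, each of which certifies the relevance of a mixture of items (Section 3).

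*Step 2: Assigning the scores to items.* Many mixtures can contain the same item, but that item has only one column of $B$. We resolve these conflicts at a logarithmic cost (Section 4).

## 3 Linear scores from topics

Adding the same linear function of $f$ to all relevances changes $V$ but leaves every regret unchanged. Hence $V$ can be hard to estimate even when recommendation is easy. The following quantity ignores such functions by comparing populations with equal means.

**Definition 3 (value modulus).** The *value modulus* is the smallest $\gamma\ge0$ such that
$$\sum_{i=1}^m w_i\big(V(f_i)-V(f_i')\big)\le\gamma\Big(1+\sum_{i=1}^m w_i\,\rho(f_i,f_i')^2\Big)$$
for all $w\in\Delta_m$ and all $f_i,f_i'\in\Delta_K$ with $\sum_iw_if_i=\sum_iw_if_i'$.

**Theorem 1 (size of the value modulus).** Every topic model satisfies $\gamma\le11E^\star(d)$. Moreover, if $R^\star(d)\le\varepsilon$ with $0<\varepsilon\le1/2$, then
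$$\gamma\le600\sqrt{\varepsilon\,\log(e/\varepsilon)\,\lceil\log_2m\rceil}.$$

Appendix B gives the proof. The idea for the second bound is that indistinguishable users share a nearly optimal item, and continue to do so when a third user is mixed into both. Along the two mixing paths, the convex function $V$ therefore has common approximate slopes and nearly equal Jensen gaps.

**Definition 4 (certificate).** Let $0<\tau\le1$. A *$\tau$-certificate* consists of $a\in\mathbb R^K$, vectors $\phi_1,\dots,\phi_m\in\mathbb R^m$, and an $m\times m$ stochastic matrix $\Pi$ with entries at least $\tau/(2m)$, such that for all $i,k,l$,
$$\big[U_{ik}-a_k+\tau\psi_{e_k}(-\phi_i)\big]-\big[(\Pi U)_{il}-a_l-\tau\psi_{e_l}(\phi_i)\big]\le\tau. \tag{2}$$

For fixed $\tau$, this is a convex feasibility problem with $2m^2+K$ variables and $O(mK^2+m^2)$ constraints. A certificate defines the scores
$$s_i(x)=\frac{\tau d}{|x|}\langle\phi_i,x\rangle+c_i,\qquad c_i=\min_l\big[(\Pi U)_{il}-a_l-\tau\psi_{e_l}(\phi_i)\big]. \tag{3}$$

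**Lemma 2.** A $\tau$-certificate exists for every $\tau\in(0,1]$ with $\tau\ge3\gamma$. For any $\tau$-certificate, user $f$, item $i$, and history length at least $d$,
$$\mathbb E\exp\Big(\frac{s_i(x)+\langle a,f\rangle-\sum_j\Pi_{ij}u_j(f)}\tau\Big)\le1,\qquad \mathbb E\exp\Big(\frac{u_i(f)-s_i(x)-\langle a,f\rangle}\tau\Big)\le e. \tag{4}$$

The proof, in Appendix C, adapts the saddle-point argument of Juditsky and Nemirovski [10] by adding the variables $a$ and $\Pi$. Up to a common shift and errors of order $\tau$, the score $s_i$ lies between the relevance of item $i$ and that of the mixture $\Pi_{i,:}$.

## 4 A weight matrix from the linear scores

We cannot simply maximize $s_i$. A large $s_i$ shows that the mixture $\Pi_{i,:}$ is relevant, while item $i$ itself may be useless. Algorithm 1 instead passes each score to items of its mixture.

**Borrowed scores.** We view $\Pi$ as a Markov chain on the items, with stationary distribution $\nu$. Item $j$ borrows the score of a predecessor $\sigma(j)$. If one predecessor supplies a large share of the flow into $j$, the choice is deterministic. Otherwise it is drawn from the time-reversed chain. The random choices serve users who have many good items, and the deterministic choices serve users who have few.

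**Offsets.** Item $j$ also receives an offset proportional to $\log\nu_j$ and a Gumbel perturbation. The offset penalizes items that receive little flow. The perturbation turns the maximum into a softmax.

> **Algorithm 1: the weight matrix**
>
> **Require:** topic model $(\beta,U)$, length $d$, and $\tau\in(0,1]$ for which a certificate exists.
>
> **Ensure:** random matrix $B$ with zero diagonal.
>
> 1. Find a $\tau$-certificate, and compute $c_1,\dots,c_m$ by (3).
> 2. Let $\nu$ be the stationary distribution of $\Pi$, and set $S_{ij}\gets\nu_i\Pi_{ij}/\nu_j$.
> 3. Set $L\gets\log(e/\tau)$ and $\eta\gets10^4L\tau$.
> 4. For each $j$ with $\max_iS_{ij}\ge1/(50L)$, let $\sigma(j)$ be a maximizer. For every other $j$, draw $\sigma(j)$ independently from the distribution $S_{:,j}$.
> 5. Draw independent standard Gumbel variables $G_1,\dots,G_m$.
> 6. Set $B_{lj}\gets\tau(\phi_{\sigma(j)})_l+\big(c_{\sigma(j)}+\eta\log\nu_j+\eta G_j\big)/d$ for all $l,j$.
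> 7. For each $l$, subtract $B_{ll}$ from every entry of row $l$.

**Theorem 2 (rounding).** Given a $\tau$-certificate, the linear recommender of Algorithm 1 has regret at most $C\tau\log(e/\tau)\log(em/\tau)$ for every user and every history length at least $d$.

Appendix D gives the proof. Combining the two steps yields our main result.

**Theorem 3 (the price of linearity).** For every topic model, every $d\ge1$, and every $0<\varepsilon\le1/2$:

(a) if $R^\star(d)\le\varepsilon$, then $R^{\rm lin}(d)\le C\sqrt\varepsilon\,\log^3(m/\varepsilon)$;

(b) if $E^\star(d)\le\varepsilon$, then $R^{\rm lin}(d)\le C\varepsilon\log(1/\varepsilon)\log(m/\varepsilon)$.

In each case, one linear recommender attains the bound for all history lengths at least $d$.

*Proof.* Take $\tau=1800\sqrt{\varepsilon\log(e/\varepsilon)\lceil\log_2m\rceil}$ in case (a) and $\tau=33\varepsilon$ in case (b). If $\tau>1$, the claimed bound exceeds one for a suitable $C$. Otherwise, $\tau\ge3\gamma$ by Theorem 1, so Lemma 2 provides a certificate. Now apply Theorem 2 and use $\tau\ge\varepsilon$ inside the logarithms. ∎

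**Deterministic weight matrices.** Fix any population of users with histories of length at least $d$. By averaging over $B$, some deterministic weight matrix has average regret within the bounds of Theorem 3.

**Arbitrary populations.** The bounds do not depend on $K$, so each member of a finite population can be treated as a topic. Thus, if every linear recommender does poorly on a population, then every recommender does poorly on some mixture of its users, in the quantitative sense of part (a).

**Binary interactions.** Suppose instead that $\beta\in[0,1]^{m\times K}$ and that the entries of $x$ are independent Bernoulli variables with means $\beta f$. This is the independent case of the latent-factor model of [20], with $f\in\Delta_K$ and the weights absorbed into $\beta$. Both parts of (1) hold for the vector $(x,\mathbf 1-x)$, where $A$ stacks $\beta$ on the matrix with entries $1-\beta_{ik}$. Omitting the factor $d/|x|$ in (3), the proofs give both bounds of Theorem 3 for scores $(x^\top B)_j+b_j$ with item intercepts $b_j$.

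**Estimated topics.** Suppose that each topic is known within $\xi/d$ in $\ell_1$ norm and each entry of $U$ within $\xi$. Replacing the model by its estimate changes each $r_i(f)$ by at most $2\xi$ and each $P_f$ by at most $\xi$ in total variation. Every regret at length $d$ therefore changes by at most $3\xi$, so Theorem 3 can be applied to the estimated model at this additional cost.

## 5 Lower bounds

For estimating one linear functional over a convex set, linearity costs only a constant factor [5, 10]. Recommendation behaves differently. An *anchor* of a topic is an item that has positive probability under that topic only.

**Theorem 4 (the square root is necessary).** For all integers $N\ge2$ and $d_1\ge N^4$, there is a topic model with hit relevance, $K=16$, an anchor for every topic, and $m\le Cd_1N^3$, such that
$$R^\star(N^4)\le\frac{18}{N^2},\qquad R^{\rm lin}(d)\ge\frac1{384N}\quad\text{for every }d\le d_1.$$

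Appendix E gives the proof. For $d_1=N^4$, we have $\log m=O(\log N)$, so the exponent $1/2$ in Theorem 3(a) is optimal. It remains optimal if the linear recommender receives polynomially longer histories.

**Theorem 5 (the logarithm is necessary).** For every sufficiently large integer $N$, there are a topic model with $\log m\le CN\log N$ and a length $d$ such that
$$\max\{R^\star(d),E^\star(d)\}\le6/N,\qquad R^{\rm lin}(d)\ge1/2.$$

The proof, in Appendix F, uses a general relevance matrix. The theorem shows that neither bound of Theorem 3 can be made independent of $m$. In part (b), $\log m$ cannot be replaced by a smaller power of $\log m$, whatever power of $\log(1/\varepsilon)$ is allowed.

Finally, suppose that a recommender outputs an unordered pair of distinct items and earns their average relevance. Regret is measured against the best pair, and a linear recommender outputs the two items with the highest scores.

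**Proposition 1.** For unordered pairs, there is a topic model with $K=4$ and $m=10$ such that $R^\star(d)\le C/\sqrt d$ and $R^{\rm lin}(d)\ge1/192$ for every $d$.

Appendix G gives the proof.

## 6 Related Work

**Linear autoencoders and topics.** Steck [21] introduced EASE, and recent work studies the objectives and regularizers of such models [8, 14]. Srisoparp and Ponnoprat [20] recover topics from their weight matrices. We bound the regret of the class of zero-diagonal weight matrices against all recommenders.

**Recommendation in mixture models.** Kumar et al. [12] compare a single recommendation with that of an oracle. Kleinberg and Sandler [11] approach the oracle using a left inverse of $\beta$ with small entries, and Arora et al. [1] use an approximate left inverse for inference. The history lengths in [1, 11] grow with condition numbers of $\beta$. Theorem 3 also applies when these are infinite.

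**Linear rules in convex problems.** Affine estimators of a linear functional are minimax up to a constant [5, 10]. Affine tests between two convex hypotheses are nearly optimal, and more hypotheses are handled by aggregating pairwise tests [7]. For two actions and Gaussian data, minimax-regret rules based on a linear index are known [15, 22]. In finite partial monitoring, sublinear regret is tied to exact linear estimability of losses [17], and later algorithms use estimators that adapt to the current policy [13]. To our knowledge, these results do not give a finite-sample comparison for many actions with one fixed linear score per action.

**Techniques.** Lemma 1(b) is Le Cam's two-point argument. The binary tree in Appendix B follows the classical treatment of approximately convex functions [9]. The deterministic choices in Algorithm 1 are inspired by heavy paths in trees [19], and the lower bound on the entries of $\Pi$ plays the role of teleportation in PageRank. The Gumbel representation of the softmax and the parity obstruction to linear classifiers are standard.

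## 7 Limitations

Our benchmark is the worst case over all topic proportions. A nonlinear recommender tuned to one population can do much better on that population. Our weight matrix is built from the topics, and we do not show that the least-squares fit of EASE attains the same bounds. Regret is additive, items in the history may be recommended again, and the constants are too large for numerical use. The best power of $\log m$ in Theorem 3(a) remains open, as does the case of ordered lists under metrics such as NDCG.

## 8 Conclusion

For one recommended item under a known topic model, linearity costs at most a square root in worst-case regret, up to logarithmic factors, and this cost is attained. When the best attainable relevance can be estimated, a linear recommender matches that estimation error up to logarithmic factors. Neither statement requires the topics to be few, separated, or identifiable.

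## References

[1] S. Arora, R. Ge, F. Koehler, T. Ma, and A. Moitra. Provable algorithms for inference in topic models. *ICML*, 2016.

[2] V. Chernozhukov, D. Chetverikov, and K. Kato. Detailed proof of Nazarov's inequality. arXiv:1711.10696, 2017.

[3] R. Ranga Rao. Relations between weak and uniform convergence of measures with applications. *Ann. Math. Statist.* 33, 1962.

[4] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

[5] D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.* 22, 1994.

[6] M. Ferrari Dacrema, P. Cremonesi, and D. Jannach. Are we really making much progress? A worrying analysis of recent neural recommendation approaches. *RecSys*, 2019.

[7] A. Goldenshluger, A. Juditsky, and A. Nemirovski. Hypothesis testing by convex optimization. *Electron. J. Statist.* 9, 2015.

[8] R. Guo, X. Li, H. Zhou, Y. Zhou, and R. Jin. Generalizing linear autoencoder recommenders with decoupled expected quadratic loss. arXiv:2603.07402, 2026.

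[9] D. Hyers and S. Ulam. Approximately convex functions. *Proc. Amer. Math. Soc.* 3, 1952.

[10] A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. *Ann. Statist.* 37, 2009.

[11] J. Kleinberg and M. Sandler. Using mixture models for collaborative filtering. *J. Comput. Syst. Sci.* 74, 2008.

[12] R. Kumar, P. Raghavan, S. Rajagopalan, and A. Tomkins. Recommendation systems: A probabilistic analysis. *J. Comput. Syst. Sci.* 63, 2001.

[13] T. Lattimore and C. Szepesvári. Exploration by optimisation in partial monitoring. *COLT*, 2020.

[14] D. Li, Z. Liu, R. Jin, H. Zhou, Z. Liu, J. Gao, and B. Ren. On the regularization landscape for the linear recommendation models. arXiv:2609.11876, 2026.

[15] J. L. Montiel Olea, C. Qiu, and J. Stoye. Decision theory for treatment choice problems with partial identification. arXiv:2312.17623.

[16] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.

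[17] A. Piccolboni and C. Schindelhauer. Discrete prediction games with arbitrary feedback and loss. *COLT*, 2001.

[18] M. Sion. On general minimax theorems. *Pacific J. Math.* 8, 1958.

[19] D. Sleator and R. Tarjan. A data structure for dynamic trees. *J. Comput. Syst. Sci.* 26, 1983.

[20] J. Srisoparp and D. Ponnoprat. Discovering topics from linear autoencoders. arXiv:2610.34739, 2026.

[21] H. Steck. Embarrassingly shallow autoencoders for sparse data. *WWW*, 2019.

[22] K. Yata. Optimal decision rules under partial identification. arXiv:2111.04926.

## A Proof of Lemma 1

(a) Let $f_t=f\cos^2t+f'\sin^2t$ for $t\in[0,\pi/2]$. Fix a coordinate $j$, and write $p=(Af)_j$, $q=(Af')_j$, and $p_t=(Af_t)_j$. If $p+q>0$ and $0<t<\pi/2$, then
$$\Big|\frac{\partial}{\partial t}\sqrt{p_t}\Big|=|\sqrt p-\sqrt q|\;\frac{\sin t\,(\sqrt p\cos t)+\cos t\,(\sqrt q\sin t)}{\sqrt{p_t}}\le|\sqrt p-\sqrt q|$$
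by the Cauchy–Schwarz inequality. Hence $\rho(f_t,f_{t'})\le|t-t'|\,\rho(f,f')$. Dividing $[0,\pi/2]$ into $n=\max(1,\lceil\pi\rho(f,f')\rceil)$ equal parts gives the chain.

(b) By (1), $\sum_x\min(P_f(x),P_{f'}(x))\ge1/2$. The errors of any estimator at $f$ and $f'$ therefore sum to at least $|V(f)-V(f')|/2$. Likewise, the two regrets of any recommender sum to at least $\min_i(r_i(f)+r_i(f'))/2$. Taking infima gives both claims. ∎

## B Proof of Theorem 1

By Lemma 1, any two users satisfy
$$V(f)-V(f')\le4E^\star(d)\big(1+\pi\rho(f,f')\big)\le11E^\star(d)\big(1+\rho(f,f')^2\big).$$
This gives the first bound.

For the second bound, let $\ell=\log(e/\varepsilon)$ and $\delta=\sqrt{\varepsilon\ell\lceil\log_2m\rceil}$. Since $\gamma\le1$, we may assume $\delta\le1$. Extend $u_i$, $V$, and $r_i$ to $\mathbb R_+^K$ by the formulas of Definition 1. Their values at $g$ lie in $[0,|g|]$.

Call a pair $(g,g')$ *close* if $|g|=|g'|$ and $\rho(g,g')^2\le|g|/4$. The function $\rho^2$ is jointly convex and homogeneous of degree one. Hence sums and non-negative multiples of close pairs are close. Every pair $(h,h)$ is close. By Lemma 1(b), each close pair has an item $i$ with
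$$r_i(g)+r_i(g')\le4\varepsilon|g|. \tag{5}$$

**Comparing Jensen gaps.** Let $\Gamma(g,h)=V(g)+V(h)-V(g+h)\ge0$. We claim that for every close pair $(g,g')$ and every $h\in\mathbb R_+^K$, with $M=|g|+|h|$,
$$\Gamma(g,h)\le(1+\delta)\,\Gamma(g',h)+17\varepsilon\ell M/\delta. \tag{6}$$

Define
$$F(t)=V(g+th)-tV(h)=\max_i\big[u_i(g)-t\,r_i(h)\big],$$
and define $\widetilde F$ in the same way from $g'$. Both functions are non-increasing and $|h|$-Lipschitz. Moreover, $\Gamma(g,h)=F(0)-F(1)$ and $\Gamma(g',h)=\widetilde F(0)-\widetilde F(1)$.

Let $t_k=(1+\delta)^{k-n}$ for $0\le k\le n$, where
$$n-1=\Big\lceil\frac{\log(1/\varepsilon)}{\log(1+\delta)}\Big\rceil\le\frac{2\ell}\delta .$$
Then $t_1\le\varepsilon$ and $t_n=1$. For $1\le k<n$, let $i$ be the item given by (5) for the close pair $(g+t_kh,\,g'+t_kh)$. Bounding $F(t_{k+1})$ and $\widetilde F(t_{k-1})$ below by the terms of this item gives
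$$F(t_k)-F(t_{k+1})\le(t_{k+1}-t_k)\,r_i(h)+r_i(g+t_kh),$$
$$\widetilde F(t_{k-1})-\widetilde F(t_k)\ge(t_k-t_{k-1})\,r_i(h)-r_i(g'+t_kh).$$
Since $t_{k+1}-t_k=(1+\delta)(t_k-t_{k-1})$, we obtain
$$F(t_k)-F(t_{k+1})\le(1+\delta)\big[\widetilde F(t_{k-1})-\widetilde F(t_k)\big]+8\varepsilon M.$$
Summing over $k$ and adding $F(0)-F(t_1)\le\varepsilon M$ proves (6).

If $(h,h')$ is also close, we apply (6) once in each argument of $\Gamma$. This gives
$$\Gamma(g,h)\le(1+3\delta)\,\Gamma(g',h')+51\varepsilon\ell M/\delta. \tag{7}$$

**Summing over a tree.** Take $w,f_i,f_i'$ as in Definition 3. By Lemma 1(a), join $f_i$ to $f_i'$ by a chain with $n_i$ steps, where
$$n_i^2\le\big(1+\pi\rho(f_i,f_i')\big)^2\le11\big(1+\rho(f_i,f_i')^2\big).$$
Each pair $(w_if_i^{t-1},w_if_i^t)$ is close. Place these pairs at the leaves of a binary tree that first merges the pairs with the same $i$ and then merges the $m$ results. With balanced merges, a leaf of index $i$ has depth at most
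$$\lceil\log_2n_i\rceil+\lceil\log_2m\rceil\le n_i\lceil\log_2m\rceil.$$
Label each internal node with the sum of its children's pairs. Every label is close.

Let $\Sigma$ and $\Sigma'$ be the sums of $\Gamma(g,h)$ and $\Gamma(g',h')$ over the internal nodes, where $(g,g')$ and $(h,h')$ label the two children. These sums telescope: each equals the total value of the corresponding components at the leaves, minus the value at the root. The two components of the root are equal, because their difference is $\sum_iw_i(f_i-f_i')=0$. Therefore
$$\Sigma-\Sigma'=\sum_iw_i\big(V(f_i)-V(f_i')\big),\qquad\Sigma'\le\sum_iw_in_i.$$
The masses $M$ of the internal nodes sum to at most $\lceil\log_2m\rceil\sum_iw_in_i^2$. Summing (7) now gives
$$\Sigma-\Sigma'\le\Big(3\delta+\frac{51\varepsilon\ell\lceil\log_2m\rceil}\delta\Big)\sum_iw_in_i^2\le594\,\delta\Big(1+\sum_iw_i\rho(f_i,f_i')^2\Big).\qquad∎$$

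## C Proof of Lemma 2

Let $\Phi_{ikl}$ be the left side of (2). It is convex in $(a,\Pi,\phi)$. For now, let $\Pi$ range over all stochastic matrices. Sion's theorem [18] allows an infimum and a maximum to be exchanged for a continuous convex-concave function on convex sets, when the maximum is over a compact set. Thus
$$\inf_{a,\Pi,\phi}\ \max_{i,k,l}\Phi_{ikl}=\max_\lambda\ \inf_{a,\Pi,\phi}\ \sum_{i,k,l}\lambda_{ikl}\Phi_{ikl},$$
where $\lambda$ ranges over probability distributions on triples.

Fix $\lambda$. Let $w$ be the marginal law of $i$, and let $f_i$ and $f_i'$ be the conditional laws of $k$ and $l$ given $i$. The sum on the right equals
$$\sum_iw_i\Big[u_i(f_i)-\sum_j\Pi_{ij}u_j(f_i')-\langle a,f_i-f_i'\rangle+\tau\psi_{f_i}(-\phi_i)+\tau\psi_{f_i'}(\phi_i)\Big].$$
The infimum over $a$ is $-\infty$ unless $\sum_iw_if_i=\sum_iw_if_i'$. In that case, the identity $\inf_t(pe^{-t}+qe^t)=2\sqrt{pq}$ shows that the infimum over all variables is
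$$\sum_iw_i\big[u_i(f_i)-V(f_i')-\tau\rho(f_i,f_i')^2\big].$$
This is at most $\gamma$ by Definition 3, since $u_i\le V$ and $\tau\ge\gamma$.

As $\gamma<\tau/2$, some $(a,\Pi,\phi)$ has $\Phi_{ikl}\le\tau/2$ for all $i,k,l$. Replacing $\Pi_{ij}$ by $(1-\tau/2)\Pi_{ij}+\tau/(2m)$ increases each $\Phi_{ikl}$ by at most $\tau/2$. The result is a $\tau$-certificate.

For a history of length $d'\ge d$, Jensen's inequality applied to each draw shows that the first part of (1) holds with $dx/d'$ in place of $x$. Averaging the inequalities that define $c_i$ over $l\sim f$ gives
$$\tau\log\mathbb E\,e^{s_i/\tau}\le\tau\psi_f(\phi_i)+c_i\le\sum_j\Pi_{ij}u_j(f)-\langle a,f\rangle.$$
Taking the minimizing $l$ in (2) and averaging over $k\sim f$ gives
$$\tau\log\mathbb E\,e^{-s_i/\tau}\le\tau\psi_f(-\phi_i)-c_i\le\tau-u_i(f)+\langle a,f\rangle.$$
These are the two bounds in (4). ∎

## D Proof of Theorem 2

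Fix a user $f$ and a history length at least $d$. Let $\theta=1/(25L)$ and $\kappa=\tau/\eta=\theta/400$. Write
$$r_i=r_i(f),\qquad p_i=\sum_j\Pi_{ij}r_j,\qquad y_i=V(f)-\langle a,f\rangle-s_i(x).$$
Then (4) reads
$$\mathbb E\,e^{(p_i-y_i)/\tau}\le1,\qquad\mathbb E\,e^{(y_i-r_i)/\tau}\le e. \tag{8}$$
Jensen's inequality gives $p_i\le r_i+\tau$ and $\mathbb E\,e^{-y_i/\eta}\le e^{-p_i/\eta}$.

Step 7 of Algorithm 1 changes all scores by the same amount. The output therefore maximizes $s_{\sigma(j)}(x)+\eta\log\nu_j+\eta G_j$. By the Gumbel representation of the softmax,
$$\mathbb P(J=j\mid\sigma,x)=\frac{\nu_je^{-y_{\sigma(j)}/\eta}}{Z'},\qquad Z'=\sum_j\nu_je^{-y_{\sigma(j)}/\eta}. \tag{9}$$

We compare this law with the distribution $T$ defined by
$$z_j=e^{-r_j/\eta},\qquad Z=\sum_j\nu_jz_j,\qquad T_j=\nu_jz_j/Z.$$
Every $\nu_j$ is at least $\tau/(2m)$, and some $r_j$ is zero. Hence $\tau/(2m)\le Z\le1$.

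**Poor predecessors are rare.** By Jensen's inequality,
$$\sum_j\Pi_{ij}\sqrt{z_j}\ge e^{-p_i/(2\eta)}\ge e^{-\kappa/2}\sqrt{z_i}.$$
Since $\nu$ is stationary, expanding the square gives
$$\sum_{i,j}\nu_i\Pi_{ij}\big(\sqrt{z_i}-\sqrt{z_j}\big)^2\le2(1-e^{-\kappa/2})Z\le\kappa Z.$$
Call $i$ *poor for $j$* if $z_i<z_j/4$, and let $q_j$ be the sum of $S_{ij}$ over these $i$. For such a pair, the square above exceeds $z_j/4$. Therefore
$$\sum_jT_jq_j\le4\kappa. \tag{10}$$

**Heavy items with random choices cannot carry all the mass.** Let $H=\{j:T_j>\theta\}$, which has fewer than $1/\theta$ elements. Let $D$ be the set of items whose predecessor is chosen deterministically.

If $j\in H\setminus D$, then every $S_{ij}$ is below $\theta/2$, so $\sum_{i\in H}S_{ij}\le1/2$. The items $i\notin H$ that are not poor for $j$ thus have total share at least $1/2-q_j$. Each of them satisfies $T_jS_{ij}\le4T_i\Pi_{ij}$. Summing over these pairs and using (10) gives
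$$\tfrac12T(H\setminus D)-4\kappa\le4\,T(H^c)\le4\big(1-T(H\setminus D)\big).$$
Since $\kappa\le10^{-4}$, it follows that $T(H\setminus D)\le9/10$.

**The normalizer is large.** If $j\in D$ and $\sigma(j)$ is poor for $j$, then $q_j\ge\theta/2$. By (10), these items have $T$-mass at most $8\kappa/\theta=1/50$.

Let $Y$ be the $T$-mass of the items $j\notin H\cup D$ for which $\sigma(j)$ is poor. It is a sum of independent variables in $[0,\theta]$, and $\mathbb EY\le4\kappa=\theta/100$. Hence
$$\mathbb E\,e^{Y/\theta}\le e^{(e-1)/100}\le2,\qquad\mathbb P(Y>1/25)\le2e^{-L}.$$
When $Y\le1/25$, the items $j$ for which $\sigma(j)$ is not poor have $T$-mass at least $1/10-1/50-1/25=1/25$.

By (8), $\mathbb P(y_i>r_i+\eta)\le e^{1-1/\kappa}$ for each $i$. The map $\sigma$ is independent of $x$. By Markov's inequality, the items $j$ with $y_{\sigma(j)}>r_{\sigma(j)}+\eta$ have $T$-mass above $1/50$ with probability at most $50e^{1-1/\kappa}\le e^{-L}$.

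Consequently, with probability at least $1-3e^{-L}$, items of total $T$-mass at least $1/50$ satisfy $e^{-y_{\sigma(j)}/\eta}\ge z_j/(4e)$. On this event, $Z'\ge Z/600$.

**The regret.** Let $t=\eta\log(1/Z)\ge0$. Every pair satisfies $\mathbb P(\sigma(j)=i)\le2S_{ij}/\theta$. Using (9), the bound on $Z'$, and $r_j\le1$, we obtain
$$\mathbb E\,r_J\le3e^{-L}+t+\frac{1200}{\theta Z}\sum_{i,j}\nu_i\Pi_{ij}\,e^{-p_i/\eta}\,(r_j-t)_+ .$$
We have $(r_j-t)_+\le(r_j-p_i)_++(p_i-t)_+$. Since $p_i$ is the mean of $r$ under $\Pi_{i,:}$,
$$\sum_j\Pi_{ij}(r_j-p_i)_+=\sum_j\Pi_{ij}(p_i-r_j)_+.$$
Applying $v_+\le\eta e^{v/\eta}$ to $p_i-r_j$ and to $p_i-t$ bounds the double sum by
$$\eta\sum_{i,j}\nu_i\Pi_{ij}z_j+\eta e^{-t/\eta}=2\eta Z.$$
Therefore
$$\mathbb E\,r_J\le3e^{-L}+\eta\log(2m/\tau)+2400\,\eta/\theta\le C\tau L\log(em/\tau).\qquad∎$$

## E Proof of Theorem 4

Let $T=1/N$. Index the topics by $v=(a,b)\in\{0,1\}^2\times\{0,1\}^2$, and let $\chi(v)=(-1)^{v_1+v_2+v_3+v_4}$. A user $f$ is a distribution on $\{0,1\}^4$. Let $\mu\in[0,1]^4$ be its mean, and let $h=\mathbb E_f\chi$. Let $p_a$ be the expected Hamming distance from the first two bits to $a$, and let $q_b$ be that from the last two bits to $b$. All these quantities are linear in $f$, and $\mu$ determines every $p_a$ and $q_b$.

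**The items.** The *target items* have the following raw relevances, which lie in $[-5,1]$:

| Item | Raw relevance | Slope |
|---|---|---|
| $\mathsf A_a$ | $-2p_a+Th$ | $1$ |
| $\mathsf B_b$ | $-2q_b$ | $0$ |
| $\mathsf C_{a,b,\zeta}$ for $\zeta\in\{0,T,2T,\dots,1\}$ | $-\zeta^2p_a-(1-\zeta)^2q_b+T\zeta h-T$ | $\zeta$ |

The slope is the coefficient of $Th$. We add 16 anchors. Let $m_0=O(N)$ be the number of targets and anchors, and set $s=1/(32m_0d_1N^2)$.

Under topic $v$, a target with raw relevance $y$ has probability $s(11+y)/12$, and the anchor of $v$ has probability $s/4$. The remaining mass is uniform on the *markers* $(c,v_c,n)$, where $1\le c\le4$ and $1\le n\le1/s$. Thus $m=m_0+8/s\le Cd_1N^3$.

Targets have probability in $[s/2,s]$, and all other items have probability at most $s/4$. Under hit relevance, the regret of a target is between $1/12$ and $1/6$ of its raw regret. Every other item has regret at least $1/4$.

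Call a history *ideal* if each draw picks $v\sim f$ and then a uniform marker of $v$. For $d\le d_1$, the ideal and actual laws differ by at most $d_1m_0s=T^2/32$ in total variation.

**The upper bound.** Consider two users with the same $\mu$. Let $p=\min_ap_a$, $q=\min_bq_b$, and $t=p+q\le2$. Both users put mass at least $1-t$ on the minimizing topic $(a,b)$. Their values of $h$ therefore differ by at most $2t$. If $t=0$, the users coincide, so suppose $t>0$.

We claim that the slope $\zeta$ of a best item for either user satisfies
$$t\,|\zeta-q/t|\le3T/2.$$
The best $\mathsf C$-item of slope $\zeta$ has raw relevance
$$F(\zeta)=-\zeta^2p-(1-\zeta)^2q+T\zeta h-T.$$
This concave quadratic has its vertex at $(q+Th/2)/t$. Its maximizer on the grid is thus within $T/2+T/(2t)$ of $q/t$, which proves the claim for $\mathsf C$-items. If an $\mathsf A$-item is best, then $-2p+Th\ge F(1)$, so $t\,|1-q/t|=p\le T$. If a $\mathsf B$-item is best, then $-2q\ge F(0)$, so $q\le T$. The claim follows.

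Let best items for the two users have slopes $\zeta$ and $\zeta'$. If the users swap these items, their raw regrets sum to at most $T|\zeta-\zeta'|\cdot2t\le6T^2$.

From an ideal history of length $d=N^4$, estimate $\mu_c$ by $4/d$ times the number of markers of the form $(c,1,n)$, clipped to $[0,1]$. Then $\mathbb E|\hat\mu-\mu|\le8/\sqrt d$. Recommend a best item for the product distribution with mean $\hat\mu$.

Randomly flipping bits transforms $f$ into a distribution with mean $\hat\mu$, at total variation distance at most $|\hat\mu-\mu|$. Raw regrets are $12$-Lipschitz in total variation. Hence
$$R^\star(N^4)\le\tfrac16\big(6T^2+96T^2\big)+T^2/32\le18T^2.$$

**The lower bound.** For the user $e_v$ with $v=(a,b)$, the best item is $\mathsf A_a$ if $\chi(v)=1$ and $\mathsf B_b$ otherwise. Every other item has regret at least $T/12$.

Couple the ideal histories of these 16 users by using the same indices $c,n$ in each draw. Given the indices and $B$, the score $Q_i(v)$ of each item is affine in $v$. Small intercepts reproduce the tie-breaking rule, so we may assume that there are no ties.

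We now use the parity obstruction [4]. If all 16 recommendations were correct, every term of
$$\sum_{a,b}\chi(a,b)\big[Q_{\mathsf A_a}(a,b)-Q_{\mathsf B_b}(a,b)\big]$$
would be positive. However, the parity of two bits is orthogonal to their affine functions. Summing the first part over $b$ and the second over $a$ shows that the total is zero.

Thus a uniformly chosen one of the 16 users receives a wrong item with probability at least $1/16$. For actual histories, this probability is at least $1/32$. Therefore $R^{\rm lin}(d)\ge T/384$. ∎

## F Proof of Theorem 5

We use two published results.

- *Nazarov's inequality* [16, 2]. If $Y$ is a centered Gaussian vector in $\mathbb R^n$ with unit variances, then for every $y$ and every $\delta>0$,
$$\mathbb P(Y\le y+\delta\mathbf 1)-\mathbb P(Y\le y)\le\delta\big(\sqrt{2\log n}+2\big).$$
- *Ranga Rao's theorem* [3]. In a fixed dimension, weak convergence to a nondegenerate Gaussian law is uniform over convex Borel sets.

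**The model.** Take a complete rooted tree of depth $N+1$. The children of each internal node form $N^{10}$ groups of $8N$ nodes. The items are the nodes and one filler item, so $\log m=O(N\log N)$.

The topics are indexed by the sets $H$ of nodes that are closed under taking parents. Write $\ell(v)$ for the depth of $v$, and let $s=1/(N\sqrt{2\log(2m)})$. For a large integer $\lambda$, set $d=\lambda^2$ and
$$U_{vH}=\frac{\ell(v)}N\,\mathbf 1[H\text{ contains a child of }v],\qquad\beta_{vH}=\frac{\lambda+\sqrt\lambda\,\mathbf 1[v\in H]/s}d .$$
The filler has relevance zero and takes the remaining probability.

Let $\mu_v=\sum_{H\ni v}f_H$. Its unbiased estimator $\hat\mu_v=s(x_v-\lambda)/\sqrt\lambda$ satisfies, by (1),
$$\log\mathbb E\,e^{t(\hat\mu_v-\mu_v)}\le t^2s^2/2+o(1)$$
for fixed $t$ as $\lambda\to\infty$, uniformly in $f$. The standard maximal inequality then gives $\mathbb E\|\hat\mu-\mu\|_\infty\le1/N+o(1)$.

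**The upper bounds.** Let $W$ be the maximum of $\ell(v)\mu_v/N$ over the non-root nodes. Each node $v$ has relevance at most $\ell(v)\mu_v/N$. The parent of a non-root node $v$ has relevance at least $\ell(v)\mu_v/N-1/N$. Hence $W-1/N\le V\le W$.

Estimate $V$ by substituting $\hat\mu$ into $W$, and recommend the parent of the maximizing node. Both the error and the regret are at most $1/N+4\|\hat\mu-\mu\|_\infty$. Their expectations are at most $6/N$ for large $\lambda$.

**The lower bound.** Draw a topic $H$ as follows. Start with the root $w_0$. For $l=1,\dots,N+1$, add a uniformly chosen group of children of $w_{l-1}$ to $H$, and choose $w_l$ uniformly from that group. The user $e_H$ has value one, and only $w_1,\dots,w_N$ have positive relevance.

Fix $B$. Since the counts sum to $d$, the scores are affine in $\hat\mu$. The set $\mathcal C_v$ on which $v$ is recommended is therefore empty or an intersection of fewer than $m$ open or closed half-spaces. For each $H$, the central limit theorem shows that $\hat\mu$ converges weakly to $\mathbf 1_H+s\xi$, where $\xi$ is standard Gaussian. By Ranga Rao's theorem, we may use this limit at an error $o(1)$ that is uniform in $B$.

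Fix $1\le l\le N$, and let $H_l$ be the part of $H$ of depth at most $l$. Write
$$\mathbf 1_H+s\xi=z+b,\qquad z=\mathbf 1_{H_l}+s\xi,\qquad b=\mathbf 1_{H\setminus H_l}.$$
Let $\mathcal C=\mathcal C_{w_l}$. Let $\mathcal C^\delta$ be obtained by moving each of its half-spaces outward by
$$\delta=\frac{s}{8N(\sqrt{2\log m}+2)},$$
with $\mathcal C^\delta$ empty if $\mathcal C$ is empty. The event $z+b\in\mathcal C$ requires one of three events.

1. *$z\in\mathcal C$.* Given $H_l$ and $\xi$, the node $w_l$ is uniform on $8N$ nodes, whose regions are disjoint. This event has probability at most $1/(8N)$.

2. *$z\in\mathcal C^\delta\setminus\mathcal C$.* Conditioning on $H_l$ and $w_l$, Nazarov's inequality bounds this probability by $1/(8N)$.

3. *$z\notin\mathcal C^\delta$ and $z+b\in\mathcal C$.* Then $|\langle\omega,b\rangle|\ge\delta$, where $\omega$ is the unit normal of a violated half-space, chosen as a function of $z$ and $w_l$. The vector $b$ has at most $8N^2$ nonzero entries. They lie in the subtrees of one of $N^{10}$ disjoint groups, chosen uniformly given $H_l$, $w_l$, and $\xi$. By the Cauchy–Schwarz inequality, the conditional mean of $\langle\omega,b\rangle^2$ is at most $8N^{-8}$. Since $1/\delta=O(N^3\log N)$, this event has probability $O(N^{-2}\log^2N)$, which is at most $1/(8N)$ for large $N$.

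Summing over $l$, an item of positive relevance is recommended with probability at most $3/8+o(1)$. For large $\lambda$, every $B$ thus has average regret at least $1/2$ over the random topic. The same holds for every random $B$. ∎

## G Proof of Proposition 1

Index the topics by $v\in\{0,1\}^2$. Topic $v$ is uniform on the two markers $(1,v_1)$ and $(2,v_2)$. The four markers have relevance zero. Let $\chi(v)=(-1)^{v_1+v_2}$ and $h=\mathbb E_f\chi$, and let $t_v$ be the expected Hamming distance to $v$ under $f$.

Add six targets with zero probability under every topic. A target with raw relevance $y$ has relevance $(11+y)/12$. The raw relevances are
$$\mathsf A:\ h,\qquad\mathsf A_v:\ h+\tfrac12-2t_v\quad\text{for }\chi(v)=-1,$$
$$\mathsf B:\ 0,\qquad\mathsf B_v:\ \tfrac12-2t_v\quad\text{for }\chi(v)=1.$$

Since $|h-\chi(v)|\le2t_v$, each $\mathsf A_v$ is always less relevant than $\mathsf B$, and each $\mathsf B_v$ is always less relevant than $\mathsf A$. A best pair therefore consists of a best item from each of the two displayed rows. Within a row, differences in relevance depend only on the mean of $f$. Estimating this mean as in Appendix E gives regret at most $C/\sqrt d$.

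For the user $e_v$, the best pair is $\{\mathsf A,\mathsf B_v\}$ if $\chi(v)=1$ and $\{\mathsf B,\mathsf A_v\}$ otherwise. Every other pair has regret at least $1/48$. Couple the histories of these four users as in Appendix E. The score of $\mathsf A$ minus that of $\mathsf B$ is then affine in $v$, so its sign cannot equal $\chi(v)$ at all four topics. At least one of the four users receives a wrong pair, which gives $R^{\rm lin}(d)\ge1/192$. ∎
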